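# Lower Bounds on the Noise Kept by Sparse Approximation in an Arbitrary Frame

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Denoising by sparse approximation succeeds only to the extent that the frame fits noise poorly. Known bounds limit how well a frame can fit white Gaussian noise. This paper asks how poorly it can do so. When each term is charged a fixed penalty, the expected fit of any real dictionary is at least its stable rank times the expected fit of a single vector. A polynomial-time randomized pursuit achieves this bound. Among tight frames, orthonormal bases are the only minimizers, up to repetition of vectors. For best $K$-term approximation, the comparison of tight frames with orthonormal bases holds to within $(2+\log K)\sigma^2$ in total energy. This determines the least fraction of noise that a tight frame can keep as the dimension $N$ grows with $K/N$ fixed. In the same limit, unit-norm tight frames whose redundancy and coherence stay away from one keep a strictly larger fraction.

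## 1. NOISE KEPT BY SPARSE APPROXIMATION

Suppose a signal $x\in\mathbb R^N$ is observed as $y=x+d$, with $d\sim\mathcal N(0,\sigma^2I_N)$. Suppose also that $x$ is a combination of at most $K$ vectors from a dictionary $U=\{u_1,\dots,u_M\}$. The maximum likelihood (ML) estimate is then the best $K$-term approximation of $y$. A subspace fixed in advance would keep a fraction $K/N$ of the noise. A subspace chosen by looking at $y$ can keep much more.

Fletcher and Ramchandran [1] proposed to judge redundancy by weighing this extra noise against the better signal approximation that a larger frame gives. They bounded the noise from above in terms of $M$, $N$ and $K$. An upper bound, however, does not show that any price has to be paid.

For example, in high dimension the largest tenth of the coefficients in an orthonormal basis carries 43.9% of the noise energy. A tight frame has more vectors than a basis, but they are correlated and need not include an orthonormal basis. Could a well-designed tight frame keep only 30%?

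This paper shows that it cannot. The main result, Theorem 1, is an exact comparison of an arbitrary dictionary with an orthonormal system. Theorem 2 gives the corresponding bound for the $K$-term estimator of [1]. Theorem 3 gives an additional cost for departing from orthonormality.

### 1.1. Related work

The upper bound of [1] was developed in [2] and [3]. Matching performance has been shown for suitable exponentially large dictionaries [4] and for Gaussian random dictionaries [5]. These results do not bound the noise kept by a given frame from below. In statistics, the same quantity is the number of degrees of freedom of subset selection under the null hypothesis. For the penalized estimator it is computed for orthogonal designs in [6].

The closest earlier result is due to Schechtman and Schmuckenschläger [7]. Using Ball's form of the Brascamp–Lieb inequality [8], they showed in effect that orthonormal bases are extremal among tight frames when $K=1$. For larger $K$, restricted invertibility theorems [9] extract a well-conditioned subfamily of a frame, but they lose constant factors. I know of no earlier sharp lower bound when $K$ is proportional to $N$.

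The proof below also starts from the Brascamp–Lieb inequality. That inequality concerns correlations with individual vectors, and the new step passes from these to projections onto their spans. The step uses a differential inequality for a Laplace transform, a device resembling the proof of Janson's lower-tail inequality [10].

## 2. ERROR ANALYSIS

Sparse approximation depends only on the lines spanned by the dictionary vectors. So take the $u_i$ to be unit vectors, and attach weights $c_i>0$ such that

$$\sum_i c_iu_iu_i^T\preceq I. \tag{1}$$

Let $r=\sum_i c_i$ be the total weight. Any nonzero vectors $v_i$ give such a system, with $u_i=v_i/\|v_i\|$ and $c_i=\|v_i\|^2/\|\sum_jv_jv_j^T\|$. For these weights, $r$ is the *stable rank* of the matrix with columns $v_i$. Always $r\le N$. Equality holds exactly when (1) is an identity, and the system is then called a *tight frame*.

Departure from orthonormality is measured by

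$$D=r-\sum_{i,j}c_ic_j\langle u_i,u_j\rangle^4 .$$

By (1), $\sum_jc_j\langle u_i,u_j\rangle^2\le1$ for every $i$, so $D\ge0$. Moreover, $D=0$ exactly when any two of the vectors are parallel or orthogonal and the weights on each line add up to one. This is an orthonormal system with repetitions.

Let $P_S$ be the projection onto the span of $\{u_i:i\in S\}$. The ML estimate is $\hat x=P_Sy$, where $S$ maximizes $\|P_Sy\|$ over $|S|\le K$. As in [1], the per-component error is

$$\mathcal E(x)=\frac1N\,\mathbf E\|\hat x-x\|^2 .$$

Thus $\mathcal E(0)$ is the noise kept per component. Throughout, logarithms are natural and $g$ is a standard normal variable with density $\varphi$.

The first theorem charges $\lambda\sigma^2$ for each term instead of fixing the number of terms. For $\lambda>0$, put

$$h(z)=(z^2-\lambda)_+,\qquad z_i=\langle d,u_i\rangle/\sigma,\qquad H=\sum_ic_ih(z_i).$$

Let $Q_i$ be the projection onto $u_i^\perp$. The *contracted system* $U/i$ has vectors $Q_iu_j/\|Q_iu_j\|$ and weights $c_j\|Q_iu_j\|^2$, with zero vectors dropped. Consider the following randomized form of forward selection.

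> **Pursuit.** If $H=0$, stop. Otherwise select index $i$ with probability $c_ih(z_i)/H$, replace $(U,d)$ by $(U/i,Q_id)$, and repeat.

There are at most $N$ steps, each needing $O(MN)$ arithmetic operations.

**Theorem 1.** *Let $U$ satisfy (1), let $\lambda>0$, and let $S$ be the set selected by the pursuit. Put $F=\|P_Sd\|^2/\sigma^2-\lambda|S|$. Then*

$$\mathbf Ee^{-\theta F}\le\big(\mathbf Ee^{-\theta h(g)}\big)^r\quad\text{for all }\theta>0, \tag{2}$$

$$\mathbf EF\ge r\,\mathbf E(g^2-\lambda)_+ . \tag{3}$$

*Equality holds in (3) if and only if $D=0$. The same statements hold when $S$ is chosen to maximize $F$.*

The second theorem returns to fixed $K$. For $0<\alpha<1$, let $\tau$ satisfy $\mathbf P(|g|>\tau)=\alpha$, and define

$$\psi(\alpha)=\mathbf E\big[g^2;\,|g|>\tau\big]=\alpha+2\tau\varphi(\tau).$$

**Theorem 2.** *Let $U$ satisfy (1), and let $1\le K<r$. Then*

$$\mathcal E(0)\ge\frac{\sigma^2}{N}\Big[r\,\psi(K/r)-2-\log K\Big]. \tag{4}$$

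*For $r$ orthonormal vectors, $\mathcal E(0)\le\sigma^2r\,\psi(K/r)/N$. In particular, for $1\le K<N$,*

$$\psi(K/N)-\frac{2+\log K}{N}\ \le\ \inf_{U\text{ tight}}\frac{\mathcal E(0)}{\sigma^2}\ \le\ \psi(K/N).$$

The third theorem shows that the cost of departing from a basis does not vanish in high dimension.

**Theorem 3.** *There is a continuous function $c:(0,1)\to(0,\infty)$ such that, for every tight frame, every $1\le K<N$ and $\alpha=K/N$,*

$$\frac{\mathcal E(0)}{\sigma^2}\ge\psi(\alpha)+c(\alpha)\Big(\frac DN\Big)^2-\frac{3+\log K}{N}.$$

Some consequences follow.

- For a unit-norm tight frame, $c_i=N/M$. Let $\rho=M/N$ be its redundancy and $\mu=\max_{i\ne j}|\langle u_i,u_j\rangle|$ its coherence. Since $\sum_{j\ne i}\langle u_i,u_j\rangle^2=\rho-1$,
$$D/N\ge(1-1/\rho)(1-\mu^2).$$
So for fixed $\alpha$, $\rho>1$ and $\mu<1$, such a frame keeps a strictly larger fraction of the noise than an orthonormal basis as $N\to\infty$.

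- The bound also applies at high SNR when $K$ exceeds the true sparsity. Let $U$ be tight, and let $x$ lie in the span of $k_0$ linearly independent frame vectors, with $k_0<K<N$. Then
$$\liminf_{\sigma\to0}\frac{N\mathcal E(x)}{\sigma^2}\ge k_0+(N-k_0)\,\psi\Big(\frac{K-k_0}{N-k_0}\Big)-2-\log K .$$
To see this, fix $d/\sigma$. For small $\sigma$ the selected subspace contains $x$, so the squared error is the largest $\|P_Sd\|^2$ among subspaces containing $x$. Restrict to sets $S$ containing the given $k_0$ vectors. Contracting these leaves a tight frame in dimension $N-k_0$. Now apply Theorem 2 and Fatou's lemma.

## 3. LOWER BOUND ANALYSIS

The table compares the fraction of noise kept by a fixed subspace with the least fraction that a tight frame can keep as $N\to\infty$.

| Fixed subspace, $\alpha$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| Best tight frame, $\psi(\alpha)$ | 0.084 | 0.279 | 0.439 | 0.724 | 0.929 |

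No lower bound valid for all tight frames can grow with $M$ alone, because basis vectors can be repeated. This is why Theorem 3 uses $D$.

The total weight $r$ cannot be replaced by the rank. Take the basis with $u_j$ proportional to $(1,j\epsilon,\dots,(j\epsilon)^{N-1})$, $1\le j\le N$. As $\epsilon\to0$, the span of any $K$ of these vectors tends to the span of the first $K$ coordinate axes. Hence $\mathcal E(0)\to\sigma^2K/N$.

The right side of (3) equals $\mathbf EH$, but $F\ge H$ fails pointwise, even for the best $S$. Take three unit vectors at $120^\circ$ in the plane, with weights $2/3$. If $d$ is orthogonal to one of them and $\|d\|^2=4\lambda\sigma^2$, then $H=8\lambda/3$, while the largest possible $F$ is $2\lambda$.

The exact comparison at fixed $K$ and finite $N$ is not proved here. Theorem 2 leaves open whether a tight frame can improve on an orthonormal basis by some amount up to $(2+\log K)\sigma^2/N$. The error bounds also concern the ML estimator, not every estimator.

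## 4. PROOF OF THEOREM 1

By scaling, take $\sigma=1$ from now on. The contracted system satisfies (1) on $u_i^\perp$, and it is tight if $U$ is. Its total weight is

$$r-\sum_jc_j\langle u_i,u_j\rangle^2\ge r-1. \tag{5}$$

Also, $Q_id$ is standard Gaussian on $u_i^\perp$ and independent of $z_i$. Write

$$b=\mathbf Ee^{-\theta h(g)},\qquad \eta=-\partial_\theta\log b,\qquad B=r\log b-\log\mathbf Ee^{-\theta H}.$$

Here $\eta$ is the mean of $h(g)$ under the law tilted by $e^{-\theta h(g)}$. This tilt lowers the mean of every increasing function of $h(g)$. In particular, $0\le\eta\le\mathbf Eh(g)\le1$.

**Lemma 1.** *Let $w(\lambda)=\lambda^3e^{-\lambda}/(3\pi)$. For every system satisfying (1) and all $\theta,\lambda>0$,*

$$B\ge0\qquad\text{and}\qquad B\ge\tfrac12\theta^2w(\lambda)D-\tfrac52\theta^3r .$$

*Proof.* The Brascamp–Lieb inequality [8], in Gaussian form, states that if the $u_i$ are unit vectors with $\sum_ic_iu_iu_i^T=I$, then

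$$\mathbf E\prod_if_i(z_i)^{c_i}\le\prod_i\big(\mathbf Ef_i(g)\big)^{c_i}$$

for all measurable $f_i\ge0$. It remains true under (1): complete the system using the spectral decomposition of $I-\sum_ic_iu_iu_i^T$, and give the new vectors the function $1$. Taking $f_i=e^{-\theta h}$ gives $B\ge0$.

For the second bound, expand $h$ in orthonormal Hermite polynomials, with coefficients $\hat h_l$. The odd coefficients vanish. Two integrations by parts give

$$\mathbf E\big[h(g)(g^4-6g^2+3)\big]=4\lambda^{3/2}\varphi(\sqrt\lambda),$$

so $\hat h_4^2=w(\lambda)$. For even $l\ge2$, (1) gives $\sum_{i,j}c_ic_j\langle u_i,u_j\rangle^l\le r$. Therefore

$$\operatorname{Var}H=\sum_{l\ge2}\hat h_l^2\sum_{i,j}c_ic_j\langle u_i,u_j\rangle^l\le r\operatorname{Var}h(g)-w(\lambda)D. \tag{6}$$

Next, since $H$ is a convex function of $d$,

$$\log\mathbf Ee^{-\theta H}\le-\theta\,\mathbf EH+\tfrac12\theta^2\operatorname{Var}H. \tag{7}$$

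This inequality is known [11], and a short proof is included. Let $\nu$ be the law with density proportional to $e^{-\theta H}$ relative to the standard Gaussian. It has finite relative entropy. By Föllmer's theorem [12], there are a Brownian motion $W$ on a filtered space and an adapted drift $\beta$ such that $W_1+\int_0^1\beta_t\,dt$ has law $\nu$ and $\frac12\mathbf E\int_0^1\|\beta_t\|^2dt$ equals that relative entropy. Put $\xi_t=\mathbf E[\nabla H(W_1)\mid\mathcal F_t]$. By convexity,

$$
\begin{aligned}
-\log\mathbf Ee^{-\theta H}
&=\mathbf E\Big[\theta H\Big(W_1+\int_0^1\beta_t\,dt\Big)+\frac12\int_0^1\|\beta_t\|^2dt\Big]\\
&\ge\theta\,\mathbf EH+\mathbf E\int_0^1\Big(\theta\langle\xi_t,\beta_t\rangle+\tfrac12\|\beta_t\|^2\Big)dt\\
&\ge\theta\,\mathbf EH-\frac{\theta^2}2\,\mathbf E\int_0^1\|\xi_t\|^2dt .
\end{aligned}
$$

The last expectation is $\operatorname{Var}H$, by the Clark–Ocone formula $H(W_1)-\mathbf EH=\int_0^1\langle\xi_t,dW_t\rangle$. This proves (7).

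Finally, $-\partial_\theta^3\log b$ is the tilted mean of $(h-\eta)^3$, which is at most $\mathbf Eh(g)^3\le\mathbf Eg^6=15$. Taylor's theorem gives

$$\log b\ge-\theta\,\mathbf Eh(g)+\tfrac12\theta^2\operatorname{Var}h(g)-\tfrac52\theta^3 .$$

Combine this with (6), (7) and $\mathbf EH=r\,\mathbf Eh(g)$. ∎

Now let $L_U(\theta)=\mathbf Ee^{-\theta F}$, where the expectation includes the randomness of the pursuit. Primes denote derivatives in $\theta$. We prove (2) by induction on the dimension. An empty system has $F=0$ and $r=0$, which starts the induction.

If the first selected index is $i$, then $F=h(z_i)+F_i$, where $F_i$ is the value of the pursuit on $(U/i,Q_id)$. In particular, $0\le F\le\|d\|^2$. Multiplying by $H$ cancels the denominator of the selection probability. So, by independence,

$$\mathbf E\big[He^{-\theta F}\big]=\sum_ic_i\,\mathbf E\big[h(g)e^{-\theta h(g)}\big]\,L_{U/i}(\theta)\le-r\,b'\,b^{r-1}=-(b^r)'. \tag{8}$$

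The inequality uses the induction hypothesis, (5) and $b\le1$.

Convexity of the exponential gives $e^{-\theta H}\ge e^{-\theta F}\big(1-\theta(H-F)\big)$. Taking expectations and using (8),

$$\mathbf Ee^{-\theta H}\ge L_U+\theta(b^r)'-\theta L_U' .$$

With $G=b^r-L_U$, this reads

$$-\Big(\frac G\theta\Big)'\ge\frac{b^r-\mathbf Ee^{-\theta H}}{\theta^2}=\frac{b^r(1-e^{-B})}{\theta^2}.$$

Since $|G|\le1$, the ratio $G/\theta$ tends to zero as $\theta\to\infty$. Integrating,

$$\frac{G(\theta)}\theta\ge\int_\theta^\infty\frac{b(s)^r\big(1-e^{-B(s)}\big)}{s^2}\,ds\ge0, \tag{9}$$

where the last step is Lemma 1. This proves (2).

As $\theta\to0$, the left side of (9) tends to $\mathbf EF-r\,\mathbf Eh(g)$, which proves (3). If $D>0$, Lemma 1 shows that $B(s)>0$ for small $s>0$, so (3) is strict. Maximizing over $S$ can only increase $F$, so these conclusions hold for the best $S$ too.

If $D=0$, the pursuit selects one vector on each of the $r$ orthogonal lines where $z_i^2>\lambda$. This choice maximizes $F$, and $F$ is a sum of $r$ independent copies of $h(g)$. Thus (3) is an equality. ∎

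## 5. PROOF OF THEOREM 2

Let $Z_k=\max_{|S|\le k}\|P_Sd\|^2$, so that $N\mathcal E(0)=\mathbf EZ_K$. For $r$ orthonormal vectors, $Z_K\le K\lambda+\sum_ih(z_i)$. Choosing $\lambda$ with $\mathbf P(g^2>\lambda)=K/r$ gives the stated upper bound.

The lower bound does not follow directly from Theorem 1, because $Z_k$ need not be concave in $k$. The induction is therefore repeated, with a threshold that depends on $k$ and $\theta$.

**The comparison function.** Fix $m=r-K>0$. For real $t>0$ and $\theta>0$, define

$$R(t,\theta)=\min_{\lambda\ge0}\big[\theta t\lambda-(m+t)\log b(\theta,\lambda)\big].$$

Taking $\lambda=0$ shows that

$$0\le R(t,\theta)\le\tfrac12(m+t)\log(1+2\theta). \tag{10}$$

Taking $\lambda$ large shows that $R(t,\theta)\to0$ as $t\to0$, so set $R(0,\theta)=0$.

Let $f(s)=e^{-s/2}/\sqrt{2\pi s}$ be the density of $g^2$, and put

$$A=\int_0^\infty e^{-\theta s}f(\lambda+s)\,ds .$$

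Then $b=A+\mathbf P(g^2\le\lambda)$ and $\partial_\lambda b=\theta A$. The condition for a minimum is therefore

$$\frac{A}{\mathbf P(g^2\le\lambda)}=\frac tm . \tag{11}$$

The left side decreases from $\infty$ to $0$ as $\lambda$ increases. Since $f'/f\le-\frac12$, its logarithm has $\lambda$-derivative at most $-\frac12$. Hence (11) has a unique solution $\lambda(t,\theta)>0$, which is the minimizer. The solution is smooth for $t>0$ and $\theta\ge0$, and

$$0\le\lambda(t,\theta)-\lambda(k,\theta)\le2\log(k/t)\qquad(0<t\le k). \tag{12}$$

Differentiating $R$ at the minimizer gives

$$\partial_tR=\theta\lambda-\log b=:\ell_t,\qquad R-\theta\,\partial_\theta R=-(m+t)(\log b+\theta\eta). \tag{13}$$

The $\lambda$-derivative of $\theta\lambda-\log b$ is $\theta(1-A/b)$, which lies in $[0,\theta]$. So (12) gives $\ell_t-\ell_k\le2\theta\log(k/t)$ for $t\le k$. Define $e_0=0$ and, for $k\ge1$,

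$$e_k=\sum_{j=1}^k\int_{j-1}^j2\log\frac jt\,dt=2(\log k!-k\log k+k)\le2+\log k .$$

Put $\Psi_k(\theta)=R(k,\theta)-\theta e_k$. Integrating the bound on $\ell_t$ over $[k-1,k]$ yields

$$\Psi_k-\Psi_{k-1}\le\ell_k . \tag{14}$$

**The differential inequality.** For a system satisfying (1) with total weight $n=m+k$, put

$$\Phi(\theta)=-\log\mathbf Ee^{-\theta Z_k},\qquad Y=\Phi-\Psi_k .$$

Let $k\ge1$. By (5), the weights of each $U/i$ can be scaled down to total $n-1$ without changing any projection. No scaling is needed for a tight frame. Suppose the corresponding function at level $k-1$ is at least $Y_-(\theta)$ for every $U/i$. We claim that

$$Y-\theta Y'\ge B+\theta n\eta\,\big(1-e^{\,Y-Y_-}\big), \tag{15}$$

where $B$ and $\eta$ are evaluated at $\lambda=\lambda(k,\theta)$.

To prove this, fix $\theta$ and that value of $\lambda$. Let $\tilde{\mathbf E}$ be expectation under the law tilted by $e^{-\theta Z_k}$, so that $\tilde{\mathbf E}Z_k=\Phi'$. By Jensen's inequality,

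$$\mathbf Ee^{-\theta H}=e^{-\Phi}\,\tilde{\mathbf E}e^{-\theta(H-Z_k)}\ge\exp\big(-\Phi-\theta\tilde{\mathbf E}H+\theta\Phi'\big).$$

That is,

$$\Phi-\theta\Phi'\ge B-n\log b-\theta\tilde{\mathbf E}H. \tag{16}$$

For every $i$, the value $Z_k$ is at least $z_i^2$ plus the value of $Z_{k-1}$ for $(U/i,Q_id)$. Also, $\mathbf E[h(g)e^{-\theta g^2}]=\eta e^{-\ell_k}$. By independence and (14),

$$\tilde{\mathbf E}H\le n\eta\exp\big(\Phi-\ell_k-\Psi_{k-1}-Y_-\big)\le n\eta\,e^{\,Y-Y_-}. \tag{17}$$

By (13), $\Psi_k-\theta\Psi_k'=-n\log b-\theta n\eta$. Subtracting this from (16) and using (17) gives (15).

**The induction.** We show that $Y\ge0$ for all $k$ and all systems of total weight $m+k$. For $k=0$, $Y=0$. For $k\ge1$, take $Y_-=0$ in (15). Since $B\ge0$, the function $Y/\theta$ is nonincreasing wherever $Y<0$.

If $Y(\theta_1)<0$ for some $\theta_1$, it follows that $Y(\theta)/\theta\le Y(\theta_1)/\theta_1<0$ for all $\theta\ge\theta_1$. But $\Phi\ge0$ and (10) give $\liminf_{\theta\to\infty}Y/\theta\ge0$. This contradiction completes the induction.

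Finally, take $k=K$, divide $\Phi\ge\Psi_K$ by $\theta$, and let $\theta\to0$. By (11), $\lambda(K,\theta)$ tends to the $\lambda_0$ with $\mathbf P(g^2>\lambda_0)=K/r$. Thus

$$\mathbf EZ_K\ge K\lambda_0+r\,\mathbf E(g^2-\lambda_0)_+-e_K=r\,\psi(K/r)-e_K,$$

which gives (4). ∎

## 6. PROOF OF THEOREM 3

The term $B$ in (15) has so far been discarded. It will now be accumulated over many contractions, which requires that $D$ not fall too quickly.

**Lemma 2.** *If $p$ contractions of a tight frame change $D$ to $\tilde D$, then $\sqrt{\tilde D}\ge\sqrt D-3\sqrt p$.*

*Proof.* Put $v_i=\sqrt{c_i}\,u_i$ and $\gamma_{ij}=\langle v_i,v_j\rangle$. Let $s_{ij}$ be the sine of the angle between the lines through $v_i$ and $v_j$. Tightness gives $\sum_j\gamma_{ij}^2=c_i$ and $D=\sum_{i,j}\gamma_{ij}^2s_{ij}^2$.

The contractions replace $v_i$ by $(I-P)v_i$, where $P$ is an orthogonal projection of rank $p$. Denote the new quantities by $\tilde\gamma_{ij}$ and $\tilde s_{ij}$, with $\tilde s_{ij}=0$ if either vector vanishes. The sine of the angle between lines is a metric, being a constant multiple of the Frobenius distance between their projections. Hence

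$$s_{ij}\le\tilde s_{ij}+\|Pu_i\|+\|Pu_j\|,$$

and this is trivial when a vector vanishes. It follows that

$$|\gamma_{ij}|s_{ij}\le|\tilde\gamma_{ij}|\tilde s_{ij}+|\gamma_{ij}-\tilde\gamma_{ij}|+|\gamma_{ij}|\,\|Pu_i\|+|\gamma_{ij}|\,\|Pu_j\| .$$

By tightness, the sum over $(i,j)$ of the square of each of the last three terms is $\operatorname{tr}P=p$. The triangle inequality in $\ell^2$ finishes the proof. ∎

Put $\Delta=D/N\le1$. If $\Delta=0$, Theorem 2 applies, so assume $\Delta>0$. Use the notation of Section 5 with $r=N$.

By (11), $\lambda(t,\theta)$ depends only on $t/m$ and $\theta$. Let $w_\alpha$ be the minimum of $w(\lambda(t,\theta))$ over

$$\frac{\alpha}{2(1-\alpha)}\le\frac tm\le\frac\alpha{1-\alpha},\qquad0\le\theta\le1 .$$

The first range is $K/2\le t\le K$. The number $w_\alpha$ lies in $(0,1)$ and is a continuous function of $\alpha$ alone. Set

$$\kappa=\min\Big\{\frac\alpha2,\frac1{36},\frac{w_\alpha}{40}\Big\},\qquad q=\lfloor\kappa\Delta N\rfloor,\qquad\theta_0=\frac{w_\alpha\Delta}{40},\qquad a=\frac{w_\alpha\Delta}{48}.$$

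A frame obtained from $U$ by $p\le q$ contractions is at level $k=K-p\ge K/2$. By Lemma 2 it has $\tilde D\ge\Delta N/4$. For $0<\theta\le\theta_0$, Lemma 1 then gives

$$B\ge\theta^2N\Big(\frac{w_\alpha\Delta}8-\frac52\theta\Big)\ge3a\theta^2N. \tag{18}$$

Let $\varepsilon(\theta)=a\theta(1-\theta/\theta_0)$. We show by induction on $j=0,\dots,q$ that every frame obtained from $U$ by $q-j$ contractions satisfies

$$Y\ge j\varepsilon\quad\text{on }(0,\theta_0]. \tag{19}$$

The case $j=0$ was proved in Section 5. For $j\ge1$, put $X=Y-j\varepsilon$ and apply (15) with $Y_-=(j-1)\varepsilon$. Wherever $X<0$, we have $Y-Y_-<\varepsilon$, and so

$$X-\theta X'\ge B-\theta N(e^\varepsilon-1)-\frac{ja\theta^2}{\theta_0}\ge B-3a\theta^2N\ge0 .$$

These steps use $n\eta\le N$, $e^\varepsilon-1\le2a\theta$, $j\le\theta_0N$ and (18).

Thus $X/\theta$ is nonincreasing wherever $X<0$. A negative value would persist up to $\theta_0$, where $X=Y\ge0$. This proves (19).

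Take $j=q$ in (19), divide by $\theta$, and let $\theta\to0$. The result is

$$\mathbf EZ_K\ge N\psi(\alpha)-e_K+qa\ge N\psi(\alpha)+\frac{\kappa w_\alpha}{48}\Delta^2N-3-\log K .$$

This is Theorem 3, with $c(\alpha)=\kappa w_\alpha/48$. ∎
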